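# Agnostic Active Learning: Label Complexity up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the number of labels needed to actively learn a class of VC dimension $d$ to excess error $\epsilon$ when its best classifier has error $\nu$. Zhang and Chaudhuri bounded this number through the abstention rate of a confidence-rated predictor. Hanneke later removed that rate from the leading term, using an improper learner whose remaining terms carry logarithmic factors.

We improve both results, and give lower bounds that match ours up to universal constants, for proper and for improper learners, apart from one additive term that is independent of $d$. In the worst case over distributions there is no gap. Improper learning takes $\Theta\big((d+\ln\frac1\delta)(\frac{\nu^2}{\epsilon^2}+\frac1\epsilon)\big)$ labels, and for $\epsilon\le\nu^2$ proper learning takes $\Theta\big((d\ln\frac1\nu+\ln\frac1\delta)\frac{\nu^2}{\epsilon^2}\big)$. The main tool is a confidence-rated predictor that spends labels to shrink its own abstention region.

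## 1 Introduction

An active learner sees many unlabelled examples and chooses which of them to have labelled. In the agnostic setting the labels may follow any distribution, and the learner must come within $\epsilon$ of the smallest error $\nu$ in a class $\mathcal H$.

The classical approach queries wherever two plausible hypotheses disagree [BBL09, H07, DHM07]. Zhang and Chaudhuri [ZC14] showed that it is enough to query where a confidence-rated predictor abstains. Their bound replaces the disagreement coefficient by a smaller coefficient $\varphi$, and has leading term $\tilde O(d\varphi\nu^2/\epsilon^2)$. Hanneke [H25] obtained the optimal leading term $O(d\nu^2/\epsilon^2)$ with a learner that returns a classifier outside $\mathcal H$. His other terms, which dominate when the noise is small, carry logarithmic factors.

This leaves two questions. What is the exact order of the whole label complexity? And does it change when the learner must be *proper*, that is, return a member of $\mathcal H$, as in [ZC14]?

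We answer both by letting the confidence-rated predictor use labels. A predictor that sees only unlabelled data must protect every candidate hypothesis. Ours runs multiplicative weights on the candidates, and abstains only where the observed labels give it reason to. It can take very large multiplicative steps, and the logarithm of the step size divides its label cost. This cancels the logarithm in the metric entropy of $\mathcal H$.

We obtain a proper and an improper algorithm, neither of which needs to know $\nu$ or $\varphi$. We then prove lower bounds for both kinds of learner. They show that proper learning costs an extra factor of exactly $\ln\varphi$ in the leading term. Our results concern label complexity only: the algorithms enumerate the labellings of a pool and are not computationally efficient.

## 2 Algorithm

### 2.1 The Setting

Examples come from a distribution $D$ on $\mathcal X\times\{-1,1\}$. The learner draws unlabelled examples for free and may query the label of any of them. The class $\mathcal H$ has VC dimension $d\ge1$, $h^*$ minimizes the error $\mathrm{err}(h)$ over $\mathcal H$, and $\nu^*=\mathrm{err}(h^*)$. Given $\epsilon,\delta\in(0,1/2)$, a learner is *consistent* if, for every $D$, it returns a classifier of error at most $\nu^*+\epsilon$ with probability at least $1-\delta$.

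We make the usual measurability assumptions. The letter $C$ denotes a large enough absolute constant, asymptotic notation hides only absolute constants, and sample sizes are rounded up.

Let $B(h^*,r)=\{h\in\mathcal H:\mathbb P(h\ne h^*)\le r\}$, and let $\mathrm{DIS}(V)$ be the set of points on which two members of $V$ differ. The disagreement coefficient is $\theta(r)=\sup_{r'\ge r}\mathbb P(\mathrm{DIS}(B(h^*,r')))/r'$.

A confidence-rated predictor is a randomized rule that outputs a label or abstains. As in [ZC14], $\phi(r,\eta)$ is the least abstention probability of a predictor that, for each $h\in B(h^*,r)$, outputs the label opposite to $h$ with probability at most $\eta$.

The algorithms use the parameters
$$k_0=\lceil\log_2\tfrac1\epsilon\rceil,\qquad \epsilon_k=\epsilon2^{k_0-k+1},\qquad \alpha_k=10^{-4}\epsilon_k,\qquad \ell_k=\ln\frac{100(k_0-k+1)^2}{\delta}.$$
For the analysis, fix any $\nu\ge\nu^*$ and put
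$$\phi_k=\phi\Big(2\nu^*+\epsilon_k,\frac{\epsilon_k}{256}\Big),\qquad K=1+\frac{2\nu}{\epsilon},\qquad K_k=1+\frac{2\nu}{\epsilon_k},\qquad \psi_k=\max\Big(K_k,\frac{\phi_k}{\epsilon_k}\Big).$$
The $\phi_k$ are exactly the abstention rates in Theorem 4 of [ZC14]. Finally, for $M\ge R\ge1$ let
$$\Lambda(M,R)=\frac{M\ln(eM/R)}{\ln(1+M/R^2)}.$$

### 2.2 Main Algorithm

We work on a pool $U$, whose elements we treat as distinct. Each has a hidden label, and $\hat{\mathbb E}$ and $\widehat{\mathrm{err}}$ denote averages and errors on the labelled pool. For a measure $\mu$ on $U$, $\mu(f)$ is the integral of $f$, and $f\mu$ is the measure with density $f$. When $\mu(1)\le M$, a *draw from $\mu/M$* returns $x$ with probability $\mu(\{x\})/M$. With the remaining probability it returns nothing, and every function of the draw is zero.

Algorithm 1 keeps the epochs of [ZC14], and Step 2(b) is a form of their linear program. The new part is Step 2(d). Masses are measured in units of $\alpha_k$, so the goal of an epoch is to compare errors to within a constant number of units.

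**Algorithm 1: Active Learning, Outline**

1. Draw a pool $U$ of size $n=C(d+\ln\frac1\delta)\epsilon^{-p}$, where $p=2$ in the proper version and $p=5$ in the improper version. Let $V_1\subseteq\mathcal H$ contain one hypothesis for each labelling of $U$ by $\mathcal H$. Pick $g_1\in V_1$.
2. For $k=1,\dots,k_0$, with $\alpha=\alpha_k$ and $\ell=\ell_k$:
   - (a) Pick $h_0\in V_k$. Let $A_h=\{x\in U:h(x)\ne h_0(x)\}$. Let $Y$ be the unknown set of pool points that $h_0$ misclassifies.
   - (b) Choose $\gamma:U\to[0,1]$ to minimize $\hat{\mathbb E}\gamma$, subject to $\hat{\mathbb E}[(1-\gamma)1_{A_h}]\le100\alpha$ for all $h\in V_k$. Define $\mu(f)=\hat{\mathbb E}[\gamma f]/\alpha$.
   - (c) Let $M_0=\max(1,\mu(1))$. Query $M_0\ell$ draws from $\mu/M_0$, and let $\bar y$ be the fraction of the draws that lie in $Y$. Set $R=\max\{3,\ 2M_0\bar y+2,\ \max_{h\in V_k}\mu(A_h)\}$ and $M=\max(\mu(1),R)$.
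   - (d) Run Algorithm 2 in the proper version, or Algorithm 3 in the improper version.
3. Return any member of $V_{k_0+1}$ in the proper version, or $g_{k_0+1}$ in the improper version.

We write $N(f)=\mu(f1_Y)$. Comparing hypotheses amounts to estimating $N(A_h)$. Both versions call the routine $\mathrm{Predict}$ of Section 2.3, which returns a function from $\mathcal X$ to $(0,1]$.

**Label Query, Proper Version.** The first call discards a region that contributes little to $N(A_h)$ for the best candidate $h$. The second call finds importance weights under which all the remaining estimates have small variance.

**Algorithm 2: Proper Label Query**

1. Let $B=3\sqrt{1+M/R^2}$ and $u=\mathrm{Predict}(\mu,M,B,1/R,1,\ell)$. Set $\mu'=(1-u)\mu$ and $M'=\min(M,BR^2)$.
2. Let $v=\mathrm{Predict}(\mu',M',3,0,1+R^2/M',\ \ell+5d\ln M')$.
3. Query $C(M'+R^2)(d\ln(eM/R)+\ell)$ draws from $(\mu'/v)/(4M')$. Let $\hat N(h)$ be the average of $4M'v1_{A_h\cap Y}$ over the draws, and let $\hat{\mathcal E}(h)=\mu(A_h)-2\hat N(h)$.
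4. Set $V_{k+1}=\{h\in V_k:\hat{\mathcal E}(h)\le\min_{V_k}\hat{\mathcal E}+250\}$.

**Label Query, Improper Version.** Here the two calls shrink the query region to mass $O(R)$, and we fit a hypothesis on that region alone. The patched classifier may be better than every member of $\mathcal H$, and then the best hypothesis may be eliminated. We therefore keep the best classifier seen so far, $g_k$.

**Algorithm 3: Improper Label Query**

1. Let $B=16M^{1/8}$ and $u=\mathrm{Predict}(\mu,M,B,1/B,1,\ell)$. Set $\mu'=(1-u)\mu$ and $M'=\min(M,B^2R)$.
2. Let $v=\mathrm{Predict}(\mu',M',3,1/16,1,\ell)$ and $w=(1-u)(1-v)$.
3. Query $CR^2(d+\ell)$ draws from $w\mu/(48R)$. Let $\hat N(h)$ be the average of $48R\,1_{A_h\cap Y}$ over the draws. Let $\hat h$ minimize $\hat{\mathcal E}(h)=\mu(w1_{A_h})-2\hat N(h)$ over $V_k$.
4. Set $V_{k+1}=\{h\in V_k:\mathrm{sc}(h)\le300\}$, where $\mathrm{sc}(h)=\hat{\mathcal E}(h)-\hat{\mathcal E}(\hat h)+\frac12\mu((1-w)1_{A_h})$.
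5. For $s\in[0,1]$, let $f^s$ equal $\hat h$ where $w>s$ and $h_0$ elsewhere. For all $f\in\{g_k\}\cup\{f^s\}_s$, compute from fresh examples an estimate $\mathrm{est}(f)$ of $\mathrm{err}(f)-\mathrm{err}(h_0)$ with accuracy $\alpha$ (Lemma 6). Let $g_{k+1}$ minimize $\mathrm{est}$.
6. If $V_{k+1}=\emptyset$ or $\int_0^1\mathrm{est}(f^s)\,ds>\mathrm{est}(g_k)+300\alpha$, halt Algorithm 1 and return $g_{k+1}$.

**Candidate Sets.** Let $h^\circ$ minimize $\widehat{\mathrm{err}}$ over $V_1$. Appendix C defines an event $E$ of probability at least $1-\delta$, on which the next three lemmas hold.

**Lemma 1.** In the proper version, for all $k\le k_0+1$, we have $h^\circ\in V_k$, and every $h\in V_k$ has $\mathrm{err}(h)\le\nu^*+\epsilon_k$.

**Lemma 2.** In the improper version, if Step 6 has not halted the algorithm in epochs $1,\dots,k-1$, then every $h\in V_k\cup\{g_k\}$ has $\mathrm{err}(h)\le\nu^*+\epsilon_k$. If Step 6 halts it, the output has error at most $\nu^*$.

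**Labels per Epoch.** The last part of the next lemma charges a low-noise epoch for the progress it makes. These charges will telescope.

**Lemma 3.** Epoch $k$ uses

1. $O\big(d\Lambda(\psi_k,K_k)+(\psi_k+K_k^2)\ell_k\big)$ labels in the proper version;
2. $O\big((d+\ell_k)(\min(\psi_k,\mathfrak s)+K_k^2)\big)$ labels in the improper version;
3. $O\big(\frac{\psi_k}{\ln(e\psi_k)}(d+\ln\frac{|V_k|}{|G_k|})+\psi_k\ell_k\big)$ labels in either version, provided that $K_k\le2$ and $G_k=\{h\in V_k:\widehat{\mathrm{err}}(h)\le\alpha_k\}$ is nonempty.

Here $\mathfrak s\le\infty$ is the star number [HY15]. It is the supremum of all $m$ for which there are points $x_1,\dots,x_m$ and $h,h_1,\dots,h_m\in\mathcal H$ with $h_i(x_j)\ne h(x_j)$ exactly when $i=j$.

### 2.3 A Confidence-Rated Predictor that Uses Labels

The output $u$ of Algorithm 4 describes a predictor that follows $h_0$ with probability $u(x)$ and abstains otherwise. A candidate's weight is multiplied by $B$ whenever it corrects a mistake of this predictor. The candidate also pays, at rate $a$, for its disagreement with the predictor. The threshold $\tau_t$ makes the payments cover the expected gains, up to a slack $b$.

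**Algorithm 4: $\mathrm{Predict}(\mu,M,B,a,b,\ell)$**, with the current $V_k$, $h_0$ and $R$

1. Let $\mathcal C\subseteq V_k$ be a maximal set with $\mu(A_h\triangle A_{h'})>1$ for all distinct $h,h'\in\mathcal C$. Let $\lambda_1$ be the equal mixture of the uniform distributions on $\mathcal C$ and on $V_k$.
2. For $t=1,\dots,T_{\max}=\lceil M(5d\ln M/\ln B+\ell)\rceil$:
   - (a) Let $p_t(x)$ be the fraction of the weight $\lambda_t$ carried by hypotheses with $h(x)\ne h_0(x)$.
   - (b) Let $\tau_t$ be the largest $\tau\in(0,1]$ with $BR\tau-a\mu(\min(p_t,\tau))\le b$. Set $u_t=\min(1,\tau_t/p_t)$, with $u_t=1$ where $p_t=0$.
   - (c) Draw $x_t$ from $\mu/M$ and query it with probability $u_t(x_t)$. Set $z_t=1$ if it is queried and lies in $Y$, and $z_t=0$ otherwise.
   - (d) Set $\lambda_{t+1}(h)=\lambda_t(h)\,B^{z_t1_{A_h}(x_t)}\big(1-a\mu(u_t1_{A_h})/M\big)$.
   - (e) If $t\ge M\ell$ and $\sum_{i\le t}z_i\le7t/M$, leave the loop.
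3. Return $u=\frac1T\sum_{t\le T}u_t$, where $T$ is the last round played.

**Theorem 1.** Suppose that $M\ge\max(\mu(1),3)$ and $\mu(A_h)\le R$ for all $h\in V_k$. Let $B\ge3$, $0\le a\le1/2$ and $b,\ell\ge1$.

1. Algorithm 4 makes at most $T_{\max}$ queries, and $\mu(1/u)\le M+BR^2/b$. If $a>0$, then $\mu(1-u)\le BR/a$.

Suppose also that $N(1)\le R$, where $N=1_Y\mu$.

2. For each fixed $h\in V_k$, with probability at least $1-3e^{-\ell}$,
$$N(u1_{A_h})\le4a\,\mu(u1_{A_h})+16b.$$
3. Let $b=1$ and $aR\le1$. Fix a nonempty $G\subseteq V_k$ with $N(1-1_{A_h})\le1$ for all $h\in G$. With probability at least $1-2e^{-\ell}$,
$$T\le\Big\lceil M\Big(\frac{\ln(2|V_k|/|G|)}{\ln B}+\ell\Big)\Big\rceil.$$

When $B$ is a fixed small power of $M$, the routine costs only $O(M(d+\ell))$ labels. Later steps can afford logarithmic factors because they work on the smaller region it leaves.

## 3 Performance Guarantees

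Since $\epsilon_{k_0+1}=\epsilon$, Lemmas 1 and 2 give the following.

**Theorem 2 (Consistency).** Both versions of Algorithm 1 are consistent, and the proper version returns a member of $\mathcal H$.

Let $\varphi\ge2$ be any number with $\phi_k\le\varphi(2\nu+\epsilon_k)$ for all $k\le k_0$. The choice $\varphi=\max(2,\theta(2\nu+\epsilon))$ is always valid. Put
$$L=\ln\Big(e+\frac1{\varphi\epsilon}\Big),\qquad S=\varphi L\Big(\frac d{\ln\varphi}+\ln\frac L\delta\Big).$$

**Theorem 3 (Label Complexity).** For every $\mathcal H$ and $D$, the following hold with probability at least $1-\delta$.

1. The proper version queries $O\big(\sum_k[d\Lambda(\psi_k,K_k)+(\psi_k+K_k^2)\ell_k]\big)$ labels. The number is also $O(Q_{\rm prop})$, where
$$Q_{\rm prop}=d\,\frac{\varphi K\ln(e\varphi)}{\ln(1+\varphi/K)}+(K^2+\varphi K)\ln\frac1\delta+S.$$
2. The improper version queries $O\big(\sum_k(d+\ell_k)(\min(\psi_k,\mathfrak s)+K_k^2)\big)$ labels. The number is also $O(Q_{\rm imp})$, where
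$$Q_{\rm imp}=\Big(d+\ln\frac1\delta\Big)(K^2+\varphi K)+S.$$

**Comparison.** Take $\nu=\nu^*$. Under the denseness assumption of [ZC14], which we do not need, $\psi_k=\Theta(\phi_k/\epsilon_k)$. Their Theorem 4 then reads $O\big(\sum_k(d\ln(e\psi_k)+\ell_k)\psi_kK_k\big)$. We have $K_k\le\psi_k$ and $\Lambda(M,R)\le(M+R^2)\ln(eM/R)$, so our sums are no larger, term by term. In terms of $\varphi$, the coefficients of $d$ are as follows.

| | Terms in $K$ | Term in $L$ |
|---|---|---|
| [ZC14], proper | $\varphi K^2\ln(\varphi K)$ | $\varphi L\ln\varphi$ |
| Theorem 3, proper | $\varphi K\ln(e\varphi)/\ln(1+\varphi/K)$ | $\varphi L/\ln\varphi$ |
| Theorem 3, improper | $K^2+\varphi K$ | $\varphi L/\ln\varphi$ |

The first column improves by a factor $\Omega(\min(\varphi,K))$. The second improves by $\ln^2\varphi$, even in the realizable case. Our proper entry is $\Theta(K^2\ln\varphi)$ for $\varphi\le K$ and $\Theta(\varphi K)$ for $\varphi\ge K^2$.

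The improper learner of [H25] uses $O\big((d+\ln\frac1\delta)\frac{\nu^2}{\epsilon^2}\big)+\tilde O\big(d\min(\mathfrak s,\frac1\epsilon)\big)$ labels. That paper also gives distribution-dependent versions of the second term, based on $\theta$ and on a variant of $\varphi$, again with logarithmic factors. Part 2 recovers the star number bound. Its bounds in terms of $\varphi$, $\theta$ and $1/\epsilon$ are sharp in the following sense.

### 3.1 Lower Bounds

Let $Q^-_{\rm prop}$ and $Q^-_{\rm imp}$ be the bounds above with $\ln(L/\delta)$ replaced by $\ln(1/\delta)$.

**Theorem 4.** There are absolute constants $c,\varphi_0>0$ with the following property. Let $d\ge4$, $\delta\le1/100$, $\nu\ge0$ and $\varphi_0\le\varphi\le1/(2\nu+\epsilon)$. Call $D$ *admissible* if $\nu^*\le\nu$ and $\theta(2\nu+\epsilon)\le\varphi$.

There is a class of VC dimension at most $d$ for which every consistent learner, on some admissible $D$, queries more than $cQ^-_{\rm imp}$ labels with probability greater than $\delta$. The same statement holds for proper learners with $cQ^-_{\rm prop}$.

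Thus Theorem 3 is optimal up to constants, in the worst case over classes, whenever $\delta\le1/L$, or $d\ge\ln\varphi\ln L$, or $K\ge L\ln L$. In the remaining corner there is an additive gap of $\varphi L\ln L$, which we have not closed.

The choice $\varphi=1/(2\nu+\epsilon)$ places no restriction on the marginal. Then $\varphi K=1/\epsilon$ and $L=\ln(e+K)$, so $S$ is absorbed by the other terms.

**Corollary 1.** Let $d\ge4$, $\delta\le1/100$ and $r=2\nu+\epsilon\le1/\varphi_0$. In the worst case over classes of VC dimension at most $d$ and distributions with $\nu^*\le\nu$, the optimal label complexity of consistent learning is
$$\Theta\Big(\Big(d+\ln\frac1\delta\Big)\Big(\frac{\nu^2}{\epsilon^2}+\frac1\epsilon\Big)\Big).$$
For proper learners it is
$$\Theta\Big(\frac{d\ln(1/r)}{\epsilon\ln(1+\epsilon/r^2)}+\Big(\frac{\nu^2}{\epsilon^2}+\frac1\epsilon\Big)\ln\frac1\delta\Big).$$

For $\epsilon\le\nu^2$, the first term of the proper rate is $\Theta(d\nu^2\ln(1/\nu)/\epsilon^2)$. So no proper learner attains the leading term of [H25] with a universal constant.

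### 3.2 Case Study: Linear Classifiers and Log-concave Marginals

For homogeneous halfspaces under an isotropic log-concave marginal, Lemma 14 of [ZC14] gives $\phi(r,\eta)\le Cr\ln(Cr/\eta)$. Hence $\psi_k=O(K_k\ln(eK_k))=O(K_k^2)$, and the sums in Theorem 3 give the following.

**Corollary 2.** In this setting, with probability at least $1-\delta$, the improper version queries
$$O\Big(\Big(d+\ln\frac1\delta\Big)\frac{\nu^2}{\epsilon^2}+\Big(d+\ln\frac{k_0}{\delta}\Big)\ln\frac1\epsilon\Big)$$
labels. The proper version needs at most $O\big(d\frac{\nu^2}{\epsilon^2}\ln\ln(K+3)\big)$ more.

The corresponding leading term in [ZC14] is $d\frac{\nu^2}{\epsilon^2}\ln^2K$.

## 4 Related Work

The two closest papers are [ZC14] and [H25]. From [ZC14] we take the epochs, the quantity $\phi$ and the linear program. From [H25] we take the plan of isolating a region of mass $O(\nu)$, patching a classifier on it, and stopping early when a patched classifier beats the class. Related ideas appear in passive learning [BZ21, HLZ24]. Hanneke builds his region from pairwise disagreement sets, whereas Algorithm 4 builds ours from weights.

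Multiplicative promotion after a mistake goes back to Winnow [L88]. Price and Zhou [PZ23] use multiplicative weights to obtain a competitive guarantee for agnostic active learning. Query distributions that control the variance of importance-weighted estimates appear in [HAHLS15, KZJJ21]. These active learning guarantees use other instance-dependent parameters and can be smaller than ours on particular problems.

A logarithm in the denominator is known from exact learning [Heg95]. It also appears in the realizable bound $O(\frac{\mathfrak sd}{\ln\mathfrak s}\ln\frac1\epsilon)$ of [HY15].

In passive learning, the optimal rate $\Theta\big((d+\ln\frac1\delta)(\frac{\nu}{\epsilon^2}+\frac1\epsilon)\big)$ was recently attained in [MQZ26], and proper learners are known to lose a logarithmic factor [HLZ24]. Corollary 1 is the active counterpart of these results. Among our lower bounds, the $K^2$ terms are due to [K06, BDL09], and the use of singletons is standard [D05, HY15]. We include their short proofs in order to check the constraint on $\theta$.

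## References

- [B02] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.
- [BBL09] M.-F. Balcan, A. Beygelzimer, J. Langford. Agnostic active learning. *JCSS*, 2009.
- [BDL09] A. Beygelzimer, S. Dasgupta, J. Langford. Importance weighted active learning. *ICML*, 2009.
- [BM02] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities. *JMLR*, 2002.
- [BZ21] O. Bousquet, N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.
- [CCK14] V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, 2014.
- [D05] S. Dasgupta. Coarse sample complexity bounds for active learning. *NIPS*, 2005.
- [DHM07] S. Dasgupta, D. Hsu, C. Monteleoni. A general agnostic active learning algorithm. *NIPS*, 2007.
- [H07] S. Hanneke. A bound on the label complexity of agnostic active learning. *ICML*, 2007.
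- [H25] S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- [HAHLS15] T.-K. Huang, A. Agarwal, D. Hsu, J. Langford, R. Schapire. Efficient and parsimonious agnostic active learning. *NIPS*, 2015.
- [Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.
- [Heg95] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- [HLZ24] S. Hanneke, K. G. Larsen, N. Zhivotovskiy. Revisiting agnostic PAC learning. *FOCS*, 2024.
- [HY15] S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- [K06] M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.
- [KZJJ21] J. Katz-Samuels, J. Zhang, L. Jain, K. Jamieson. Improved algorithms for agnostic pool-based active classification. *ICML*, 2021.
- [L88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
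- [MQZ26] M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
- [PZ23] E. Price, Y. Zhou. A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.
- [ZC14] C. Zhang, K. Chaudhuri. Beyond disagreement-based agnostic active learning. arXiv:1407.2657, 2014.

## A Notation and Concentration Lemmas

For $w:\mathcal X\to[0,1]$, let $h_w$ be the randomized classifier that follows $h$ with probability $w(x)$ and $h_0$ otherwise. Within an epoch, define
$$\mathcal E(f)=\mu(f)-2N(f),\qquad \Delta(g)=\frac{\widehat{\mathrm{err}}(g)-\widehat{\mathrm{err}}(h_0)}{\alpha}.$$
Since $\alpha\Delta(h_w)=\hat{\mathbb E}[w1_{A_h}(1-2\cdot1_Y)]$, the constraint in Step 2(b) gives
$$|\Delta(h_w)-\mathcal E(w1_{A_h})|\le100\quad\text{for all }h\in V_k\text{ and all }w.\tag{1}$$

We use two known results about a family $\mathcal A$ of sets of VC dimension at most $d$.

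**Fact 1** [Hau95]. Under any probability measure, a subfamily whose pairwise symmetric differences have mass at least $s\in(0,1]$ has at most $e(d+1)(2e/s)^d$ members.

Apply this to $\mu/M$, with the missing mass on an extra point. For $M\ge3$, the set $\mathcal C$ in Algorithm 4 then satisfies $\ln(2|\mathcal C|)\le d\ln(8e^2M)\le5d\ln M$.

**Fact 2.** Let $g$ be a fixed function into $[0,1]$, and suppose that $\mathbb E[g^21_A]\le\sigma^2\le1$ for all $A\in\mathcal A$. Let $\ell\ge1$ and $J=d\ln(e/\sigma)+\ell$. With probability at least $1-e^{-\ell}$, the averages of all the functions $g1_A$ over $m$ independent draws are within $C(\sigma\sqrt{J/m}+J/m)$ of their means.

This is the maximal inequality for VC-type classes [CCK14, Corollary 5.1] combined with Talagrand's inequality [B02]. Its entropy hypothesis follows from Fact 1.

The next three lemmas are proved in Appendix E.

**Lemma 4.** Let $X_i\in[0,1]$ be adapted random variables with conditional means $m_i$. Each of the following holds for all $t$ simultaneously with probability at least $1-e^{-\ell}$:
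$$\text{(a)}\ \ \sum_{i\le t}m_i\le2\sum_{i\le t}X_i+2\ell,\qquad\text{(b)}\ \ \sum_{i\le t}X_i\le2\sum_{i\le t}m_i+\ell.$$

**Lemma 5.** With probability at least $1-\delta/2$ over the pool and its labels, both of the following hold.

1. We have $|\widehat{\mathrm{err}}(f)-\mathrm{err}(f)|\le10^{-4}\epsilon$ for every $f\in\mathcal H$. In the improper version this also holds for every $f=\hat h_w$ that can arise in Algorithm 3.
2. In every epoch with $V_k\subseteq B(h^*,2\nu^*+\epsilon_k)$, Step 2(b) gives $\hat{\mathbb E}\gamma\le\phi_k+\epsilon_k$.

**Lemma 6.** Let $Z=\{g_k\ne h_0\}\cup\{\hat h\ne h_0\}$. Step 5 of Algorithm 3 can be implemented so that, with probability at least $1-2e^{-\ell}$, all its estimates have accuracy $\alpha$ and it uses $O(\ell(1+\mathbb P(Z)/\alpha)^2)$ labels.

We also need some properties of $\Lambda$.

**Lemma 7.** Let $M\ge R\ge1$ and $x=M/R^2$.

1. $\Lambda$ is nondecreasing in each argument, and $t\Lambda(M,R)\le\Lambda(tM,tR)\le t^2\Lambda(M,R)$ for $t\ge1$.
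2. $R^2\sqrt{1+x}\,\ln(eM/R)\le\Lambda(M,R)\le(M+R^2)\ln(eM/R)$, and $\Lambda(M,R)\ge M$.
3. $M\ln M\le2\max(M,R^2)\ln(eM/R)$.

*Proof.* Write $\Lambda=R^2\frac{x}{\ln(1+x)}\ln(eM/R)$. This increases with $M$. Next,
$$\frac{\partial\ln\Lambda}{\partial\ln R}=\frac{2x}{(1+x)\ln(1+x)}-\frac1{\ln(eM/R)}\ge0,$$
because $\frac{1+x}{x}\ln(1+x)\le1+\ln(1+x)\le2\ln(eM/R)$. The scaling bounds follow from $\frac1t\ln(1+x)\le\ln(1+\frac xt)\le\ln(1+x)$.

Part 2 follows from $\sqrt{1+x}\le x/\ln(1+x)\le1+x$ and $1+x\le eM/R$.

For part 3, if $M\ge R^2$ then $\ln M\le2\ln(M/R)$. Otherwise $m=M/R\le R$. Since $t/\ln(et)$ increases on $[1,\infty)$, we get $M\ln M\le2mR\ln(eR)\le2R^2\ln(em)$. ∎

## B Proofs Related to Algorithm 4

*Proof of Theorem 1.* **Part 1.** The query bound is immediate. If $\tau_t=1$, then $u_t\equiv1$. Otherwise, by continuity, the constraint defining $\tau_t$ holds with equality. This gives $\tau_t\ge b/(BR)$ and
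$$a\tau_t\,\mu(p_t>\tau_t)\le a\mu(\min(p_t,\tau_t))\le BR\tau_t.$$
Hence $\mu(1-u_t)\le\mu(p_t>\tau_t)\le BR/a$ when $a>0$. Also $1/u_t\le1+p_t/\tau_t$ and $\mu(p_t)\le R$, so $\mu(1/u_t)\le M+BR^2/b$. Both bounds pass to the average $u$, the second by convexity.

**The total weight.** Let $W_t=\sum_h\lambda_t(h)$, so that $W_1=1$. Given the past, $B^{z_t1_{A_h}(x_t)}$ has mean $1+(B-1)N(u_t1_{A_h})/M$. Now use $(1+y)(1-y')\le1+y-y'$ for $y,y'\ge0$, together with $u_tp_t=\min(p_t,\tau_t)$ and $N(1)\le R$:
$$\frac{\mathbb E[W_{t+1}\mid\text{past}]}{W_t}\le1+\frac{BN(u_tp_t)-a\mu(u_tp_t)}{M}\le1+\frac{BR\tau_t-a\mu(\min(p_t,\tau_t))}{M}\le e^{b/M}.$$
By Ville's inequality for nonnegative supermartingales, with probability at least $1-e^{-\ell}$,
$$\ln W_{t+1}\le bt/M+\ell\quad\text{for all }t.\tag{2}$$

For a nonempty $G\subseteq V_k$, let $\chi_G$ be the average of $1_{A_h}$ under $\lambda_1$ conditioned on $G$. Write $S_t(\chi)=\sum_{i\le t}z_i\chi(x_i)$. Its $i$th term has conditional mean $N(u_i\chi)/M$. Jensen's inequality and the bound $\ln(1-y)\ge-2y$ on $[0,1/2]$ give
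$$\ln W_{t+1}\ge\ln\lambda_1(G)+S_t(\chi_G)\ln B-\frac{2a}M\sum_{i\le t}\mu(u_i\chi_G).$$
Combining this with (2) and $\ln B\ge1$,
$$S_t(\chi_G)\le\frac{\ln(1/\lambda_1(G))}{\ln B}+\frac{2a}M\sum_{i\le t}\mu(u_i\chi_G)+\frac{bt}M+\ell.\tag{3}$$

**Part 2.** By maximality of $\mathcal C$, there is $h'\in\mathcal C$ with $\mu(A_h\triangle A_{h'})\le1$. Assume (2), and assume Lemma 4(a) for $S_t(1)$ and for $S_t(1_{A_{h'}})$.

If the loop ends through Step 2(e), then
$$N(u)\le\frac MT(2S_T(1)+2\ell)\le16.$$
Otherwise $T=T_{\max}$. Apply (3) with $G=\{h'\}$, noting that $\ln(1/\lambda_1(h'))\le5d\ln M$:
$$N(u1_{A_{h'}})\le\frac MT\big(2S_T(1_{A_{h'}})+2\ell\big)\le4a\mu(u1_{A_{h'}})+2b+4.$$
Replacing $h'$ by $h$ costs at most $1+4a\le3$, and $2b+7\le16b$.

**Part 3.** Assume (2), and assume Lemma 4(b) for $S_t(1-\chi_G)$. Since $N(1-\chi_G)\le1$, the latter gives $S_t(1-\chi_G)\le2t/M+\ell$. Add (3), using $a\mu(\chi_G)\le aR\le1$ and $\lambda_1(G)\ge|G|/(2|V_k|)$:
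$$S_t(1)\le\frac{\ln(2|V_k|/|G|)}{\ln B}+\frac{5t}M+2\ell.$$
If the loop reaches the round named in part 3, then $t\ge M\ell$ and the right side is at most $7t/M$. So the loop ends there. ∎

## C Remaining Proofs from Section 2

**The event $E$.** Fix a labelled pool that satisfies Lemma 5. This fixes $h^\circ$. In each epoch, conditionally on the past, we require the following statements whenever their hypotheses hold. Their failure probabilities, in units of $e^{-\ell_k}$, are in brackets.

- Both parts of Lemma 4 for Step 2(c) of Algorithm 1 [2].
- For the first call to Predict, Theorem 1(2) for $h^\circ$ and Theorem 1(3) for $G_k$ [5].
- For the second call, Theorem 1(2) for every member of its set $\mathcal C$ in the proper version, and for $h^\circ$ in the improper version [3]. In the proper version, the extra $5d\ln M'$ in the confidence parameter pays for the union bound.
- Fact 2 for Step 3 of Algorithm 2 or 3 [1], and Lemma 6 [2].

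Since $\sum_k13e^{-\ell_k}\le\delta/2$, the resulting event $E$ has probability at least $1-\delta$. We assume it from now on.

Lemma 4 gives $N(1)\le2M_0\bar y+2\le4N(1)+4$, so $N(1)\le R$. By Theorem 1(1), $\mu'(1)\le M'$, and clearly $M'\ge R\ge3$. Thus Theorem 1 applies to both calls. It also gives $\mu'(1/v)\le4M'$ in Algorithm 2 and $\mu(w)\le48R$ in Algorithm 3, so the draws in Step 3 are well defined.

*Proof of Lemma 1.* The claim holds for $k=1$ because $\epsilon_1\ge1$. Assume it for $k$, and write $N'=(1-u)N$ and $b=1+R^2/M'$.

The first call gives $N(u1_{A_{h^\circ}})\le4+16=20$. The second gives $N'(v1_{A_h})\le16b$ on its set $\mathcal C$, and hence $N'(v1_{A_h})\le17b$ on all of $V_k$.

Under a draw in Step 3, $v1_{A_h\cap Y}$ has mean $N'(A_h)/(4M')$. Its second moment is
$$\frac{N'(v1_{A_h})}{4M'}\le\sigma^2:=\min\Big(1,\frac{5b}{M'}\Big).$$
We have $\sigma\ge R/M'\ge R/M$ and $M'^2\sigma^2\le5(M'+R^2)$. So Fact 2 gives $|\hat N(h)-N'(A_h)|\le1$ for all $h\in V_k$.

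Since $N'\le N$, inequality (1) now yields
$$\hat{\mathcal E}(h)\ge\Delta(h)-102\quad(h\in V_k),\qquad \hat{\mathcal E}(h^\circ)\le\Delta(h^\circ)+142.$$
As $h^\circ$ minimizes $\Delta$, it belongs to $V_{k+1}$. Every $h\in V_{k+1}$ has $\Delta(h)\le\Delta(h^\circ)+494$. By Lemma 5, $\mathrm{err}(h)\le\nu^*+496\alpha$, and $496\alpha\le\epsilon_{k+1}=5000\alpha$. ∎

*Proof of Lemma 2.* Consider an epoch $k$. Put $f=\hat h_w$ and $o(h)=\mu((1-w)1_{A_h})$. Fact 2 with $\sigma=1$ gives $|\hat{\mathcal E}(h)-\mathcal E(w1_{A_h})|\le2$ on $V_k$. By (1), $|\Delta(f)-\hat{\mathcal E}(\hat h)|\le102$, and every $h\in V_k$ satisfies
$$\Delta(h)\le\hat{\mathcal E}(h)+o(h)+102\le\Delta(f)+2\,\mathrm{sc}(h)+204.$$

Suppose $h^\circ\in V_k$. Both calls have $a\le1/16$, and $1-w=u+(1-u)v$. Adding their guarantees gives $N((1-w)1_{A_{h^\circ}})\le o(h^\circ)/4+32$. Therefore $\mathcal E((1-w)1_{A_{h^\circ}})\ge o(h^\circ)/2-64$, and
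$$\Delta(h^\circ)\ge\hat{\mathcal E}(h^\circ)+\tfrac12o(h^\circ)-166\ge\Delta(f)+\mathrm{sc}(h^\circ)-268.$$
Since $\mathrm{sc}\ge0$, Lemma 5 turns these bounds into three statements.

- (i) Every $h\in V_{k+1}$ has $\mathrm{err}(h)\le\mathrm{err}(f)+806\alpha$.
- (ii) If $h^\circ\in V_k$, then $\mathrm{err}(f)\le\nu^*+270\alpha$.
- (iii) If $h^\circ\in V_k\setminus V_{k+1}$, then $\mathrm{err}(f)\le\nu^*-30\alpha$.

Moreover $\mathrm{err}(f)=\int_0^1\mathrm{err}(f^s)\,ds$, so Step 5 ensures that
$$\mathrm{err}(g_{k+1})\le\min(\mathrm{err}(g_k),\mathrm{err}(f))+2\alpha.\tag{4}$$

We claim that, whenever $V_k$ and $g_k$ are defined,
$$h^\circ\in V_k\quad\text{or}\quad\mathrm{err}(g_k)\le\nu^*-4\alpha_k.\tag{5}$$
This holds for $k=1$. If $h^\circ$ is eliminated in epoch $k$, then (iii) and (4) give the second alternative for $k+1$. That alternative persists by (4), since $2\alpha_k=4\alpha_{k+1}$.

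By (ii), (4) and (5), $\mathrm{err}(g_{k+1})\le\nu^*+272\alpha\le\nu^*+\epsilon_{k+1}$.

If Step 6 does not halt, then $\mathrm{err}(f)\le\mathrm{err}(g_k)+302\alpha$. Under either alternative of (5), we get $\mathrm{err}(f)\le\nu^*+302\alpha$. By (i), all of $V_{k+1}$ has excess error at most $1108\alpha\le\epsilon_{k+1}$.

Suppose Step 6 halts. If $h^\circ\notin V_{k+1}$, then (5) for $k+1$ gives $\mathrm{err}(g_{k+1})\le\nu^*$. Otherwise the second halting condition holds, and (ii) gives $\mathrm{err}(g_k)<\mathrm{err}(f)-298\alpha\le\nu^*-28\alpha$. Then (4) gives the same conclusion. ∎

*Proof of Lemma 3.* By Lemmas 1 and 2, all of $V_k$ has error at most $\nu^*+\epsilon_k$, so $V_k\subseteq B(h^*,2\nu^*+\epsilon_k)$. Also $\alpha N(1)\le\widehat{\mathrm{err}}(h_0)$ and $\alpha\mu(A_h)\le\widehat{\mathrm{err}}(h)+\widehat{\mathrm{err}}(h_0)$. Lemma 5 therefore gives
$$R=O(K_k),\qquad M=O(\psi_k).\tag{6}$$
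Step 2(c) costs $O(M\ell)$ labels.

**Part 1.** Let $x=M/R^2$. We have $\ln B\ge\max(1,\frac12\ln(1+x))$, so $\max(1,x)/\ln B\le2x/\ln(1+x)$. With Lemma 7(3), this gives $M\ln M/\ln B\le4\Lambda(M,R)$. So the first call costs $O(d\Lambda(M,R)+M\ell)$.

By Lemma 7(3) applied to $M'$, Steps 2 and 3 cost $O\big((M'+R^2)(d\ln(eM/R)+\ell)\big)$. Now $M'\le M$ and $M'+R^2\le4R^2\sqrt{1+x}$. By Lemma 7(2), this cost is $O(d\Lambda(M,R)+(M+R^2)\ell)$. Apply (6) and Lemma 7(1).

**Part 2.** The first call costs $O(M(d+\ell))$, since $\ln M/\ln B\le8$. For the second call,
$$M'\ln M'\le256RM^{1/4}\ln M=O(R\sqrt M)=O(R^2+M).$$
Step 3 costs $O(R^2(d+\ell))$. In Step 5, $\mathbb P(Z)\le\mathrm{err}(g_k)+\mathrm{err}(\hat h)+\mathrm{err}(h_0)\le3(\nu^*+\epsilon_k)$, so the cost is $O(K_k^2\ell)$. The total is $O((d+\ell)(M+K_k^2))$.

It remains to show that $M=O(\mathfrak s+K_k)$. For $k=1$ this holds because $\mu(1)\le10^4$. At the end of epoch $k$, each $h\in V_{k+1}$ has $o(h)\le600$, so $\hat{\mathbb E}[(1-\gamma w)1_{A_h}]\le700\alpha$.

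Let $X$ be the union of these sets $A_h$. In a minimal subfamily covering $X$, each set has a point that lies in no other set. Such a subfamily therefore has at most $\mathfrak s$ members. Adding $\hat{\mathbb E}[\gamma w]\le48R\alpha$, we get $\hat{\mathbb E}1_X\le(700\mathfrak s+48R)\alpha$. All of $V_{k+1}$ agrees on $U\setminus X$, so $1_X$ is feasible in the next linear program. Hence $\mu(1)=O(\mathfrak s+K_{k+1})$ in epoch $k+1$.

**Part 3.** Here $R=O(1)$. If $M$ is below a suitable constant, the epoch costs $O(d+\ell)$. Otherwise the first call has $aR\le1$ and $\ln B=\Omega(\ln M)$ in both versions.

Every point of $Y\setminus A_h$ is a mistake of $h$, so $N(1-1_{A_h})\le1$ for $h\in G_k$. By Theorem 1(3), the first call costs $O\big(\frac M{\ln M}\ln\frac{2|V_k|}{|G_k|}+M\ell\big)$. Since $M'=O(\sqrt M)$, the later steps cost $O(\sqrt M(d\ln M+\ell))=O(dM/\ln M+M\ell)$. Apply (6). ∎

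## D Proofs from Section 3

### D.1 Proof of Theorem 3

The two sums follow from Lemma 3. We derive the bounds $O(Q_{\rm prop})$ and $O(Q_{\rm imp})$, using $\psi_k\le\varphi K_k$.

Put $j=k_0-k+1$, so that $\epsilon_k=2^j\epsilon$ and $\ell_k=O(\ln(j/\delta))$. Call epoch $k$ *noisy* if $\nu>\alpha_k/4$, and *quiet* otherwise. In a noisy epoch, $K_k=O(2^{-j}K)$. In a quiet epoch, $K_k\le2$ and
$$\psi_k+K_k^2=O(\min(\varphi,1/\epsilon_k))=O(\varphi\min(1,e^L2^{-j})).$$
Summing over both kinds gives
$$\sum_k(\psi_k+K_k^2)\ell_k=O\Big((K^2+\varphi K)\ln\frac1\delta+\varphi L\ln\frac L\delta\Big).$$

Now consider the terms of Lemma 3 that do not contain $\ell_k$. Let $P=\Lambda(\varphi K,K)$ in the proper version and $P=K^2+\varphi K$ in the improper version. By Lemma 7(1), these terms in parts 1 and 2 are $O(dPK_k/K)$. So the noisy epochs, together with the last 16 epochs that are run, contribute $O(dP)$.

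Any other epoch $k$ is quiet, and epoch $k+16$ is run. Every $h$ in the nonempty set $V_{k+16}$ has
$$\widehat{\mathrm{err}}(h)\le\nu+2\epsilon_{k+16}\le\alpha_k.$$
Hence $V_{k+16}\subseteq G_k$. By Lemma 3(3), these epochs contribute
$$O\Big(\frac{\varphi}{\ln\varphi}\sum_k\Big(d+\ln\frac{|V_k|}{|V_{k+16}|}\Big)\Big)=O\Big(\frac{\varphi}{\ln\varphi}\big(dk_0+\ln|V_1|\big)\Big),$$
where the sum telescopes because the sets $V_k$ are nested.

Sauer's lemma gives $\ln|V_1|\le d\ln(en/d)=O(d\ln\frac1\epsilon+\ln\frac1\delta)$. Also $\ln\frac1\epsilon\le L+\ln\varphi$. The contribution is thus $O\big(\frac{d\varphi L}{\ln\varphi}+d\varphi+\varphi\ln\frac1\delta\big)$. Since $\varphi\le P$, the theorem follows. ∎

### D.2 Proof of Theorem 4

It suffices to give a class for each term of the bound. We let the learner know the marginal and query any point repeatedly with independent answers, which can only help it. Unused probability mass goes on an extra point, where the label and all hypotheses are $-1$. We take $\varphi_0$ large, so that the primes $q$ below, which exist by Bertrand's postulate, are large.

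Suppose that on every admissible $D$ the learner makes at most $n$ queries with probability at least $1-\delta$. If it is cut off after $n$ queries, it fails on each admissible $D$ with probability at most $2\delta\le1/50$.

The next lemma supplies the factor $d$. A *block* consists of a marginal, a class $\mathcal H_0$ of VC dimension at most 3, and a prior on conditional label distributions.

**Lemma 8.** Suppose that a block has the following properties.

- $\mathbb P(\mathrm{DIS}(\mathcal H_0))\le\varphi(2\nu+\epsilon)$.
- Either $\nu^*\le\nu$ always, or $\mathbb E\nu^*\le\nu/32$.
- Either $\mathcal H_0$ always contains the Bayes classifier, or only proper learners are considered.
- Every learner with at most $n_0$ queries has excess error above $16\epsilon$ with probability at least $1/4$.

Then for some class of VC dimension at most $d$, we must have $n=\Omega(dn_0)$.

*Proof.* Take $J=\lfloor d/3\rfloor$ independent copies on disjoint domains, each of weight $1/J$, with the product class. Suppose $n\le Jn_0/8$. Then at most $J/8$ copies receive more than $n_0$ queries.

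A learner for one copy can simulate the others. So each copy, with probability at least $1/4$, either receives more than $n_0$ queries or has excess error above $16\epsilon$. The expected fraction of copies of the second kind is therefore at least $1/8$, and this fraction is at least $1/16$ with probability at least $1/16$. No copy has negative excess error, so in that case the total excess error exceeds $\epsilon$.

The constraint on $\theta$ always holds, and by Markov's inequality $\nu^*>\nu$ has probability at most $1/32$. So the failure probability on some admissible $D$ is at least $1/32>1/50$, a contradiction. ∎

**The term $d\varphi K$.** Take $m=\lfloor\varphi K/17\rfloor$ points of mass $17\epsilon$, the class of singletons, and a uniformly random noiseless target. With $n_0=\lfloor m/2\rfloor$ queries, the learner labels all the points correctly with probability at most $(n_0+1)/m\le3/4$. Lemma 8 gives $n=\Omega(d\varphi K)$.

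**The terms $\varphi K\ln\frac1\delta$ and $\varphi L\ln\frac1\delta$.** Let the class consist of the all-negative classifier and the singletons on $m$ points. Let all labels be $-1$. For the first term, use $\lfloor\varphi K/4\rfloor$ points of mass $4\epsilon$. For the second, use $\lfloor\varphi/2\rfloor$ points of mass $2^i\epsilon$ for each integer $2\le i\le\log_2\frac1{\varphi\epsilon}$. This gives $m=\Omega(\varphi L)$ unless $L$ is bounded, in which case the first construction suffices.

In both constructions, the points of mass at most $r$ have total mass at most $\varphi r$ for all $r\ge2\nu+\epsilon$. So $D$ is admissible.

With probability at least $1/2$, the learner makes at most $n$ queries and predicts $-1$ on all $m$ points. Hence some point is, with probability at least $1/4$, queried at most $2n/m$ times and predicted $-1$. Now let the label of that point be $+1$ with probability $3/4$. The same event has probability at least $\frac14\cdot4^{-2n/m}$, and it implies excess error at least $2\epsilon$. Consistency forces $n=\Omega(m\ln\frac1\delta)$.

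If $K$ is bounded, then $K^2$ and $\Lambda(\varphi K,K)$ are $O(\varphi K)$. So we may assume that $K$ is large when treating those two terms.

**The term $(d+\ln\frac1\delta)K^2$.** Take one point of mass $2\nu$, on which the class allows both labels. Its label is $+1$ with probability $1/2\pm s$, where the sign is uniform and $s=5\epsilon/\nu$. The wrong prediction has excess error $20\epsilon$. Each query contributes at most $16s^2$ to the KL divergence between the two cases.

By Pinsker's inequality, Lemma 8 applies with $n_0=\lfloor1/(32s^2)\rfloor$, so $n=\Omega(dK^2)$. On a single block, the Bretagnolle–Huber inequality gives failure probability at least $\frac14e^{-16ns^2}$. So $n=\Omega(K^2\ln\frac1\delta)$.

**The term $d\varphi L/\ln\varphi$.** Let $m=\lfloor d/4\rfloor$, and take a prime $q\in[\varphi/32,\varphi/16]$. We need a linear code $\Gamma\subseteq\mathbb F_q^{4m}$ with two properties: distinct codewords differ in more than $m$ places, and any $m$ coordinates of a uniform codeword are independent and uniform.

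Take a random $4m\times2m$ generator matrix. Some nonzero message has weight at most $m$ with probability at most $q^{2m}\binom{4m}mq^{-3m}$. Some $m$ rows are dependent with probability at most $\binom{4m}mq^mq^{-2m}$. Each bound is at most $(16/q)^m$, so such a code exists.

Let $I=\lfloor\ln\frac1{8\epsilon}/\ln(2q)\rfloor$. Then $I\ge1$ and $I=\Omega(L/\ln\varphi)$. The domain consists of $4m$ trees. Their nodes are the tuples $(j;a_1,\dots,a_i)$ with $j\le4m$, $1\le i\le I$ and $a_1,\dots,a_i\in\mathbb F_q$. Such a node has mass $(2q)^{-i}/(4m)$, so the total mass is below 1.

For $(c^1,\dots,c^I)\in\Gamma^I$, the corresponding hypothesis is positive exactly on the nodes $(j;c^1_j,\dots,c^i_j)$. It marks one path in each tree, so the VC dimension is at most $4m$. The target is uniform and noiseless.

Two hypotheses that first differ at level $i$ are at distance at least $\frac12(2q)^{-i}\ge4\epsilon$. So a successful learner identifies the target. To check admissibility, let $i$ be the first level at which some member of $B(h^*,r)$ differs from $h^*$. The disagreement region lies below the level-$(i-1)$ nodes of the target. Its mass is thus at most $2q(2q)^{-i}\le4qr\le\varphi r$.

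We simulate each label query by tests of the form "is $c^i_j=a$?". The tests run from the root to the queried node, skip coordinates that are already confirmed, and end at the first mismatch. Each label query produces at most one "no".

Put $n_0=\lfloor mq/50\rfloor$. Fix a level $i$, the other codewords and the learner's randomness. Follow the run until it halts, or until level $i$ has produced $m$ "yes" answers or $n_0+1$ "no" answers. This part of the run is determined by the string of level-$i$ answers. The possible strings are prefix-free, so each is determined by the positions of its "yes" answers. Hence at most $(e(n_0+m)/m)^m$ of them have at most $n_0$ "no" answers.

Each such string fixes either $m$ coordinates of $c^i$ or the learner's guess for $c^i$. So the probability that level $i$ is guessed correctly with at most $n_0$ "no" answers is at most
$$\Big(\frac{e(n_0+m)}{mq}\Big)^m\le\frac18.$$
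If $n\le In_0/2$, success requires this event at half of the levels or more. By Markov's inequality, that has probability at most $1/4$. Thus $n=\Omega(mqI)=\Omega(d\varphi L/\ln\varphi)$.

**The term $d\Lambda(\varphi K,K)$ for proper learners.** Put $\rho=\nu/100$ and $s=32\epsilon/\rho=\Theta(1/K)$. If $\varphi>s^{-2}$, then $\Lambda(\varphi K,K)=O(\varphi K)$, which is already covered. So assume $\varphi\le s^{-2}$.

We build a block on $\mathbb F_q^3$, for a prime $q\le\varphi$ chosen below. Each point has mass $\rho/q^2$, so the total mass is $q\rho\le\varphi(2\nu+\epsilon)$. The positive sets of the hypotheses are the $q^3$ graphs of affine maps $\mathbb F_q^2\to\mathbb F_q$, which we call planes. A plane has $q^2$ points, and two planes share at most $q$.

The VC dimension is at most 3. Indeed, requiring the plane to contain the points of a shattered set, one after another, lowers the dimension of the parameter space each time. A uniform plane contains a given point with probability $1/q$, and two given points with probability at most $1/q^2$.

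Choose a uniform plane $A^*$ and, given $A^*$, independent hidden bits $\beta_x$. The label of $x$ is $+1$ with probability $\xi(x)$, defined as follows.

- *Case I: $\varphi\ge2/s$.* Take $q\in[\varphi/2,\varphi]$, so that $1/q\le s\le q^{-1/2}$. Let $\beta_x$ have mean $1/q+s1_{A^*}(x)$, and let $\xi(x)=\beta_x$.
- *Case II: $\varphi<2/s$.* Take $q\in[\sqrt\varphi/4,\sqrt\varphi/2]$, so that $s\le q^{-2}$. Let $\beta_x$ have mean $1/2+q^{-1/2}1_{A^*}(x)$, and let $\xi(x)=1/q+s\sqrt q\,\beta_x\in[1/q,2/q]$.

The hidden bits limit what repeated queries at one point can reveal about $A^*$. In both cases, the mean of $\xi(x)$ is at most $2/q$ off $A^*$, and is larger by $s$ on $A^*$. Hence $\mathbb E\nu^*\le3\rho\le\nu/32$.

*Only $A^*$ is a good answer.* For a plane $A\ne A^*$,
$$\mathrm{err}(A)-\mathrm{err}(A^*)=\frac{2\rho}{q^2}\Big(\sum_{x\in A^*\setminus A}\xi(x)-\sum_{x\in A\setminus A^*}\xi(x)\Big).$$
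The bracket has mean $Fs$, where $F=|A^*\setminus A|>q^2/2$. It falls below $Fs/2$ with probability $e^{-\Omega(q)}$. In Case I this follows from Bernstein's inequality, since the variance is at most $3Fs$ and $Fs\ge q/2$. In Case II it follows from Hoeffding's inequality, since each of the $2F$ terms has range $s\sqrt q$.

By a union bound, with probability at least $3/4$, every plane other than $A^*$ has excess error above $\rho s/2=16\epsilon$. It remains to show that, for some $n_0=\Omega(\Lambda(\varphi K,K))$, a learner with $n_0$ queries returns $A^*$ with probability at most $1/2$.

*Charging the observations.* Let $P_1$ be the experiment above. Let $P_0$ be the experiment in which $A^*$ is still uniform, but all the bits follow the off-plane law. Given $A^*$ and any history, the bits remain independent under both. So an observation at $x\notin A^*$ has the same conditional law under both. We charge each observation at $x$ an upper bound on the conditional KL divergence of $P_1$ from $P_0$ that it would have if $x\in A^*$. The charges depend only on the transcript.

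In Case I, charge $\kappa=2s\ln(1+qs)$ for the first query at a point, and nothing for repeats. This is valid because $\mathrm{kl}(p\|p')\le p\ln(p/p')$ for Bernoulli means $p\ge p'$. Set $n_0=\lfloor q\ln q/(100\kappa)\rfloor$, which is $\Omega(\Lambda(\varphi K,K))$.

In Case II, set $n_1=\lfloor\ln q/(1600q^2s^2)\rfloor\ge1$ and $n_0=q^2n_1=\Omega(K^2\ln\varphi)$. Since $\varphi=O(K)$, Lemma 7(2) shows that $n_0=\Omega(\Lambda(\varphi K,K))$. Add $\beta_x$ to the transcript once $x$ has been queried $n_1$ times. At most $q^2$ bits are revealed in this way.

Until $\beta_x$ is revealed, for $x\in A^*$, its posterior log-odds under the two experiments differ by
$$\ln\frac{1+2q^{-1/2}}{1-2q^{-1/2}}\le8q^{-1/2}.$$
The logistic function is $\frac14$-Lipschitz, so the posterior means differ by at most $2q^{-1/2}$. The two conditional probabilities of the label $+1$ therefore lie in $[1/q,2/q]$ and differ by at most $2s$. Bounding KL by $\chi^2$, we may charge $8qs^2$ for each such query. We charge $8/q$ for revealing the bit, since Bernoulli laws whose log-odds differ by $y$ have divergence at most $y^2/8$. Later queries at $x$ are free.

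In both cases, for large $q$, the total charge is at most $\frac{q\ln q}{100}$, and the charge at any one point is at most $q^{-1/3}$.

*Change of measure.* Under $P_0$, the transcript is independent of $A^*$. Given the transcript, the total charge on $A^*$ has mean at most $\frac{\ln q}{100}$. Its variance is at most $q^{-1/3}\frac{\ln q}{100}$, because the indicators $1_{A^*}(x)$ have nonpositive covariances.

Let $H$ be the event that this charge exceeds $\frac{\ln q}{50}$ or that the learner returns $A^*$. By Chebyshev's inequality,
$$P_0(H)\le\frac{100q^{-1/3}}{\ln q}+q^{-3}\le q^{-1/4}.$$
Stop both experiments as soon as the charge on $A^*$ exceeds $\frac{\ln q}{50}$. The event $H$ is determined by $A^*$, the learner's randomness and the stopped transcript. By the chain rule, the KL divergence between the stopped experiments is at most $\frac{\ln q}{50}+1$. Data processing now gives
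$$P_1(H)\le\frac{\frac1{50}\ln q+1+\ln2}{\frac14\ln q}\le\frac12.$$
So every proper learner with $n_0$ queries has excess error above $16\epsilon$ with probability at least $1/4$. Lemma 8 gives $n=\Omega(d\Lambda(\varphi K,K))$. ∎

## E Proofs of Concentration Lemmas

*Proof of Lemma 4.* On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. So $\exp\sum_{i\le t}(m_i/2-X_i)$ and $\exp\sum_{i\le t}(X_i-2m_i)$ are nonnegative supermartingales. Apply Ville's inequality. ∎

*Proof of Lemma 5.* We allow failure probability $\delta/4$ for each part.

For part 1 in the proper version, apply Fact 2 with $\sigma=1$ to the error sets of $\mathcal H$.

In the improper version, we always have $R\le M=O(1/\epsilon)$. So every threshold used by Predict is at least $\tau_0=\epsilon^{3/2}/C'$, for an absolute constant $C'$. Let $\mathcal P$ be the convex hull of the functions $1[h\ne h']$ with $h,h'\in\mathcal H$. It contains $0$, and hence it contains $(\tau_0/\tau_t)p_t$. Therefore $u$ and $v$ lie in the convex hull of $\{\min(1,\tau_0/p):p\in\mathcal P\}$, a class that does not depend on the pool.

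We use the standard properties of Rademacher complexity [BM02]. It is $O(\sqrt{d/n})$ for indicator classes of VC dimension $O(d)$. It is unchanged by taking convex hulls, and it is subadditive. Composing with a bounded $y$-Lipschitz map multiplies it by at most $2y$, up to an additive $O(n^{-1/2})$. Products of bounded classes are handled by the identity $4ab=(a+b)^2-(a-b)^2$.

The map $p\mapsto\min(1,\tau_0/p)$ is $1/\tau_0$-Lipschitz. So the loss functions
$$1[h_0\ne y]+(1-u)(1-v)\big(1[h\ne y]-1[h_0\ne y]\big)$$
form a class of Rademacher complexity $O(\tau_0^{-1}\sqrt{d/n})$. Taking $h=h_0$ shows that this class includes the losses of $\mathcal H$. With $n=C(d+\ln\frac1\delta)\epsilon^{-5}$, symmetrization and McDiarmid's inequality prove part 1.

For part 2, fix a predictor that is feasible in the definition of $\phi_k$ and whose abstention function satisfies $\mathbb E\gamma_k^*\le\phi_k+\epsilon_k/2$. Where two hypotheses differ, any predicted label is opposite to one of them. So for all $h,h'\in B(h^*,2\nu^*+\epsilon_k)$,
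$$\mathbb E[(1-\gamma_k^*)1[h\ne h']]\le\epsilon_k/128.$$
The sets $\{h\ne h'\}$ have VC dimension $O(d)$, and $n$ is at least a large multiple of $(d+\ell_k)/\epsilon_k^2$. By Fact 2, with probability at least $1-2e^{-\ell_k}$, these expectations and $\mathbb E\gamma_k^*$ are within $\alpha_k$ of their pool averages. Since $\epsilon_k/128+\alpha_k\le100\alpha_k$, the function $\gamma_k^*$ is then feasible in Step 2(b), with value at most $\phi_k+\epsilon_k$. A union bound over $k$ completes the proof. ∎

*Proof of Lemma 6.* All the classifiers involved agree with $h_0$ outside $Z$. Use $C\ell/\alpha^2$ fresh unlabelled examples to find $\bar z$ with $|\bar z-\mathbb P(Z)|\le\alpha/2$. If $\bar z\le\alpha/2$, then $\mathbb P(Z)\le\alpha$, and we set all estimates to zero.

Otherwise, obtain $C\ell(\bar z/\alpha)^2$ examples from $Z$ by rejection sampling and query them. Let $\mathrm{est}(f)$ be $\bar z$ times the average of $1[f\ne y]-1[h_0\ne y]$ over these examples.

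For $f=f^s$, this difference equals $1[w>s]\,(1[\hat h\ne y]-1[h_0\ne y])$. The sets $\{w>s\}$ are nested, so their VC dimension is at most 1. By Fact 2, applied to these functions and to the single function for $g_k$, all the averages are within $\alpha/(2\bar z)$ of their means conditional on $Z$. Each estimate is therefore off by at most $\alpha/2+\alpha/2$. Each of the two stages fails with probability at most $e^{-\ell}$. ∎
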